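# Successive Compress-and-Forward Comes Within 5.21 Bits per Node of Capacity in Gaussian Half-Duplex Relay Networks

Claude

*Autonomous unpublished manuscript*

**Abstract.** Rost and Fettweis proposed a compress-and-forward protocol for half-duplex networks in which the destination decodes the relays one at a time, in a single order. We ask how much rate this restriction costs. In every single-antenna Gaussian network with $N$ relays, known constant gains and independent noises, the protocol comes within $5.21(N+1)$ bits of capacity, even if capacity is defined with random schedules. It needs only a fixed schedule, finite constellations, scalar quantizers and point-to-point codes. The constellations and quantizers are shown to exist by random choice. With a time-sharing variable, the protocol also achieves the fixed-schedule capacity of every linear deterministic network. Gaussian inputs do not suffice: in a family of networks with eight relays they lose an unbounded number of bits, whatever quantizers are used.

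## I. Introduction

A relay that cannot decode can still help by describing its observation to the destination. This is the *compress-and-forward* (CF) strategy of Cover and El Gamal [1]. When there are many relays, their descriptions interfere with each other and travel through other relays, and the destination has to separate them.

Rost and Fettweis [2] gave a particularly simple rule for half-duplex networks. The relays are put in one order. The destination decodes the last relay, uses its description to decode the previous one, and continues until it reaches the source. The resulting rate has one constraint per relay. It was evaluated for Gaussian inputs in [3].

Later work showed that CF approaches the capacity of every Gaussian network to within a gap that does not depend on the gains [4], [5]. The half-duplex case is treated in [6], and a gap of $1.96(N+2)$ bits is obtained in [7]. These schemes use joint decoding, and their rates have one constraint per cut. Several papers have reduced the extent of the joint decoding. Yassaee and Aref [8] decode along an ordered partition of the nodes, jointly within each part. Raja and Viswanath [9] decode a layered network one layer at a time, jointly within each layer, with a gap that grows like the product of the layer widths. Constant gaps with fully successive decoding are known for one relay [10] and for the sum rate of two-hop networks with noiseless second hops [11].

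We ask whether the rule of [2] is already approximately optimal in an arbitrary network. There is reason to doubt it. Even on a multiple access channel, successive decoding generally needs several orders or rate splitting [12], and a relay network may also contain cycles. Nevertheless, the answer is yes, provided that the inputs are chosen well. To our knowledge, this is the first constant-gap result for arbitrary topologies in which the relays are decoded one at a time. Our constant is larger than that of [7]. The improvement is that joint decoding of codewords is removed while the gap stays linear in $N$.

Section II states the model and the rate of [2]. Section III obtains the ordering from a flow problem. The flows are of the kind studied in [9], [13], and the layers that arise are those of [8]. Section IV treats linear deterministic networks. Section V proves the Gaussian result by using random codes of length one as constellations and quantizers. Short random inner codes were used for relay networks in [14], and discrete inputs were used to make interference harmless in [15]. Section VI shows that the result fails for Gaussian inputs.

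## II. Network model, nomenclature and definitions

We write $[a;b]$ for the integers from $a$ to $b$, $X_{\mathcal S}$ for the vector of the $X_l$ with $l\in\mathcal S$, and $x^+$ for $\max(x,0)$. For a vector $z$ we put $z(\mathcal U)=\sum_{j\in\mathcal U}z_j$. Logarithms are to base two.

The network has a source $s=0$, relays $1,\dots,N$ and a destination $d=N+1$. The state $M=(M_0,\dots,M_N)\in\{L,T\}^{N+1}$ specifies which nodes listen and which transmit. In state $m$, let $\mathcal T(m)$ be the set of transmitting nodes and $\mathcal L(m)$ the set of listening relays. A listening node has input zero, and a transmitting relay has output zero. In a *Gaussian network*,

$$Y_{l'}=\sum_{l\in\mathcal T(m)}h_{l'l}X_l+Z_{l'},\qquad l'\in\mathcal L(m)\cup\{d\}.\tag{1}$$

The gains $h_{l'l}\in\mathbb C$ are arbitrary known constants, and the noises are independent $\mathcal{CN}(0,1)$. Each node has average power at most one.

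Let $C$ be the capacity when states and inputs may depend on the message at the source and on past outputs at the relays. Thus random schedules [16] are allowed. A *cut* is a set $\mathcal S$ with $0\in\mathcal S\subseteq[0;N]$, and $\mathcal S^c$ includes $d$. The cut-set bound gives

$$C\le\sup_p\min_{\mathcal S}I(X_{\mathcal S},M_{\mathcal S};Y_{\mathcal S^c}\mid X_{\mathcal S^c},M_{\mathcal S^c}),\tag{2}$$

where $p$ ranges over joint distributions of states and inputs that satisfy the power constraints.

The protocol of [2] uses a fixed schedule, in which state $m$ occupies a fraction $\lambda_m$ of the time. It also uses an ordering, according to which we number the relays. Consider pdfs of the form

$$\lambda_m\,p(y_{[1;N+1]}\mid x_{[0;N]},m)\prod_{l=0}^Np(x_l\mid m)\prod_{l=1}^Np(\hat y_l\mid y_l,m),\tag{3}$$

and define

$$\begin{aligned}
\gamma_l&=I(X_l;\hat Y_{[l+1;N]},Y_d\mid X_{[l+1;N]},M),&&l\in[0;N],\\
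\rho_l&=I(\hat Y_l;Y_l\mid M),&&l\in[1;N],\\
\eta_l&=I(\hat Y_l;\hat Y_{[l+1;N]},Y_d\mid X_{[l;N]},M),&&l\in[1;N].
\end{aligned}$$

By the chain rule, Theorem 2 of [2] states that on a discrete memoryless network the rate $\gamma_0$ is achievable if

$$\rho_l\le\gamma_l+\eta_l\qquad\text{for all }l\in[1;N].\tag{4}$$

**Definition 1.** $R_{\mathrm{CF}}$ is the supremum of $\gamma_0$ over all orderings and all pdfs (3) that satisfy (4) and the power constraints.

**Definition 2.** A pdf (3) is *plain* if $\rho_l\le\gamma_l$ for all $l\in[1;N]$.

A plain pdf satisfies (4) without the side-information term $\eta_l$. Each relay can then use an ordinary source code followed by a point-to-point channel code. The destination decodes the codes of the nodes $N,N-1,\dots,0$ in turn, treating undecoded signals as noise. All our achievability results use plain pdfs.

Where we explicitly allow a *time-sharing variable* $Q$, the pair $(M,Q)$ replaces $M$ in these definitions. The ordering never depends on $M$ or $Q$.

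## III. Choosing the quantization rates and the ordering

### A. Removing a rate deficit

Suppose that a relay produces more bits than it can deliver. Erasing the excess also harms every node that is decoded later. The following lemma shows that this harm does not multiply along the ordering.

**Lemma 1.** *Consider a pdf (3) in which each $\hat Y_l$ is a finite-valued function $B_l$ of $(Y_l,M)$. By erasing the $B_l$ independently with suitable probabilities, we obtain a plain pdf whose rate is at least*

$$\Psi=\gamma_0-\sum_{l=1}^N(\rho_l-\gamma_l)^+,$$

*where $\Psi$ is evaluated for the original pdf.*

*Proof.* We treat $l=N,\dots,1$ in turn and show that $\Psi$ never decreases. At step $l$ we still have $\rho_l=H(B_l\mid M)$. If $\delta=\rho_l-\gamma_l$ is positive, we erase $B_l$ with probability $\delta/\rho_l$. This lowers $\rho_l$ to $\gamma_l$ and leaves $\gamma_j$ unchanged for $j\ge l$.

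For $j<l$ put $\Gamma_j=(X_{[j+1;N]},\hat Y_{[j+1;N]},Y_d,M)$, with the new $\hat Y_l$. The erasure lowers $\gamma_j$ by $I(X_j;B_l\mid\Gamma_j)$. Since $\Gamma_{j-1}$ contains $(\Gamma_j,X_j)$, these losses telescope:

$$\sum_{j=0}^{l-1}I(X_j;B_l\mid\Gamma_j)\le H(B_l\mid\Gamma_{l-1})\le H(B_l\mid\hat Y_l,M)=\delta .$$

Thus the term of relay $l$ raises $\Psi$ by $\delta$, and all other terms together lower it by at most $\delta$. Later steps do not change $\rho_l$ or $\gamma_l$. At the end the pdf is plain, so $\Psi=\gamma_0$. ∎

### B. Ports and flows

Fix a schedule $\lambda$, and consider only states with $\lambda_m>0$. In state $m$, each scalar input of a transmitting node is an *input port*, and each scalar output of a listening relay is an *output port*. Let $\mathcal E_m$ be the set of ports, and let $\mathcal E_m(\mathcal S)$ be the set of ports of the nodes in $\mathcal S$.

Sections IV and V each supply a submodular function $F_m$ on the subsets $\mathcal U$ of $\mathcal E_m$. One should think of $\mathcal U$ as the ports that the destination does not yet know. We have $F_m(\emptyset)=0$. Adding an input port to $\mathcal U$ cannot decrease $F_m$, and adding an output port cannot increase it. Put

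$$C_\lambda=\min_{\mathcal S}\sum_m\lambda_mF_m(\mathcal E_m(\mathcal S)).\tag{5}$$

A *flow* is a family $z=(z_m)$ with $z_m$ in the base polytope

$$\mathcal P_m=\{z_m:\ z_m(\mathcal U)\le F_m(\mathcal U)\text{ for all }\mathcal U,\quad z_m(\mathcal E_m)=F_m(\mathcal E_m)\}.$$

For an input port $i$ we have $z_{m,i}\ge F_m(\mathcal E_m)-F_m(\mathcal E_m\setminus\{i\})\ge0$. For an output port $o$ we have $z_{m,o}\le F_m(\{o\})\le0$. The rates sent and collected by node $l$ are

$$r_l=\sum_m\lambda_m\sum_{i\text{ of }l}z_{m,i},\qquad k_l=-\sum_m\lambda_m\sum_{o\text{ of }l}z_{m,o},$$

and the value of the flow is

$$\operatorname{val}(z)=r_0-\sum_{l=1}^N(k_l-r_l)^+ .$$

Let $\kappa$ be the maximum of $\sum_lk_l$ over all flows.

We use Edmonds' greedy theorem [17, Sec. 3]. For weights $w\ge0$ it gives

$$\max_{z_m\in\mathcal P_m}w\cdot z_m=\int_0^\infty F_m(\{j:w_j>t\})\,dt.\tag{6}$$

Moreover, every maximizer is a convex combination of *greedy vectors*. A greedy vector is obtained by listing the ports $j_1,j_2,\dots$ in an order of nondecreasing weight and setting

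$$z_{j_n}=F_m(\mathcal U_n)-F_m(\mathcal U_{n+1}),\qquad\mathcal U_n=\{j_n,j_{n+1},\dots\}.$$

Given $\varepsilon>0$ and potentials $\theta\in[0,1]^N$, put $\theta_0=1$. Give weight $\theta_l$ to the input ports of node $l$ and weight $\theta_l+\varepsilon$ to its output ports.

**Lemma 2.** *For every $\varepsilon>0$ there are potentials $\theta$ and a flow $z$ with $\operatorname{val}(z)\ge C_\lambda-\varepsilon\kappa$ such that each $z_m$ attains the maximum in (6). Moreover,*

$$z_m(\{j:w_j>t\})=F_m(\{j:w_j>t\})\qquad\text{for all }t\ge0.\tag{7}$$

*Proof.* The function

$$f_\varepsilon(z,\theta)=\sum_m\lambda_m\,w\cdot z_m=r_0+\sum_{l=1}^N\big(\theta_lr_l-(\theta_l+\varepsilon)k_l\big)$$

is affine in each argument, and both arguments range over polytopes. It therefore has a saddle point $(z,\theta)$, with $z$ maximizing and $\theta$ minimizing.

For $\varepsilon=0$ and $t\in[0,1)$, the ports of weight above $t$ are the ports of a cut. Hence (6) gives $\max_zf_0(z,\theta)\ge C_\lambda$ for every $\theta$. Since $f_\varepsilon\ge f_0-\varepsilon\kappa$, the saddle value is at least $C_\lambda-\varepsilon\kappa$. Minimizing over $\theta$ shows that the saddle value equals $\operatorname{val}(z)-\varepsilon\sum_lk_l$. This proves the bound on $\operatorname{val}(z)$.

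Each $z_m$ attains the maximum in (6), and $w\cdot z_m=\int_0^\infty z_m(\{j:w_j>t\})\,dt$. This integrand is nowhere larger than the one in (6). Both are right-continuous step functions, so they are equal. ∎

We order the relays so that $\theta_1\ge\dots\ge\theta_N$. The offset $\varepsilon$ then gives the following property.

> **(P)** Every input port of weight less than $\theta_l$, and every output port of weight at most $\theta_l$, belongs to a node in $[l+1;N]$.

Any minimizer of the convex function $\theta\mapsto\max_zf_\varepsilon(z,\theta)$ can serve as $\theta$. Thus, for a given schedule, a convex program and a sort replace the search over all $N!$ orderings in [2].

## IV. Linear deterministic networks

In a linear deterministic network [4], inputs and outputs are vectors over $\mathbb F_q$, the gains in (1) are matrices, and there is no noise. The ports are the coordinates of these vectors.

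Let $F_m(\mathcal U)$ be $\log q$ times the rank of the transfer matrix from the input ports in $\mathcal U$ to the output ports outside $\mathcal U$ and the destination. For independent uniform inputs, $F_m(\mathcal U)$ differs by a modular function from the joint entropy of $Y_d$ and the ports outside $\mathcal U$. Hence it is submodular. The quantity $C_\lambda$ is the cut-set bound for the schedule $\lambda$.

**Theorem 1.** *In every linear deterministic half-duplex network with a fixed schedule $\lambda$, plain pdfs with a time-sharing variable achieve every rate below $C_\lambda$.*

*Proof.* Take $z$ and the ordering from Lemma 2. Write each $z_m$ as a convex combination of greedy vectors, and let $Q$ select one of them. Its entries belong to $\{0,\pm\log q\}$. Call a port *active* if its entry is nonzero. Active inputs are independent and uniform, inactive inputs are zero, and $\hat Y_l$ consists of the active output ports of relay $l$.

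We claim that the values of $j_1,\dots,j_n$ are determined by $Y_d$ and the active output ports among $j_1,\dots,j_n$. Suppose that $j_1,\dots,j_{n-1}$ are known. There is nothing to prove if $j_n$ is an inactive input or an active output. Two cases remain.

- If $j_n$ is an active input, deleting its column lowers the rank. The column is therefore outside the span of the other unknown columns, and the known outputs determine this input.
- If $j_n$ is an inactive output, adding its row does not raise the rank. Its value is therefore a linear function of known inputs and outputs.

This proves the claim by induction. By (P), $X_l$ is a function of $(\hat Y_{[l+1;N]},Y_d,M,Q)$, so $\gamma_l=r_l$. Also $\rho_l\le k_l$. Lemma 1 gives a plain pdf of rate at least $\operatorname{val}(z)\ge C_\lambda-\varepsilon\kappa$, and $\varepsilon$ is arbitrary. ∎

## V. A protocol for Gaussian networks

In a Gaussian network each node has at most one port in each state. Let $\mathbf H_{\mathcal U}$ be the matrix of gains from the input ports in $\mathcal U$ to the output ports outside $\mathcal U$ and the destination. Put

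$$F_m(\mathcal U)=\log\det\big(\mathbf I+\tfrac14\mathbf H_{\mathcal U}\mathbf H_{\mathcal U}^*\big).\tag{8}$$

Let $\tilde W$ be the Gaussian vector of all port values and the destination's output when the inputs are independent $\mathcal{CN}(0,\tfrac12)$ and the noises are $\mathcal{CN}(0,2)$. Let $\Sigma$ be its covariance matrix. If $n_{\rm in}$ input ports and $n_{\rm out}$ output ports lie outside $\mathcal U$, a Schur complement gives

$$\log\det\Sigma_{(\mathcal E_m\setminus\mathcal U)\cup\{d\}}=F_m(\mathcal U)-n_{\rm in}+n_{\rm out}+1.\tag{9}$$

The logarithm of a principal minor of $\Sigma$ is submodular in its index set. Hence $F_m$ is submodular, and Lemma 2 applies.

### A. Constellations and quantizers

Take $z$, $\theta$ and the ordering from Lemma 2. We make the following independent random choices for each state, and drop the index $m$.

- **Constellations.** For an input port $i$, draw $a_i=\lceil2^{z_i}\rceil$ points uniformly from the unit disc. The input $X_i$ is uniform on these points.
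- **Rounding.** Let $\Lambda=\sqrt6\,\mathbb Z^2\subset\mathbb C$. For an output port $o$, draw a dither $D_o$ uniformly from a cell of $\Lambda$. Let $V_o$ be the point of $\Lambda-D_o$ nearest to $Y_o$. Define $V_d$ in the same way.
- **Labels.** For an output port $o$, give each point of $\Lambda$ a label drawn uniformly from $b_o=\lceil2^{-z_o}\rceil$ values. The quantizer output $B_o$ is the label of $V_o+D_o$.

Let $\mathcal C$ denote all these choices. Put $u_o=b_o2^{z_o}$, so that $1\le u_o<2$.

Let $W$ be the vector with entries $X_i$, $V_o$ and $V_d$. Averaged over $\mathcal C$, the inputs are independent with mean zero and variance $\frac12$. Because of the dithers, the rounding errors are uniform on a centered cell, have variance one, and are independent of each other, of the inputs and of the noises. Therefore $W$ has mean zero and the same covariance matrix $\Sigma$ as $\tilde W$.

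A *layer* is the set of all ports of a given weight. The next lemma shows that the labels of a layer almost determine its values once the lighter layers are known.

**Lemma 3.** *Let $\mathcal A$ be the layer of weight $t$, and let $\mathcal K$ consist of $d$ and all ports of smaller weight. Then*

$$H(W_{\mathcal A}\mid W_{\mathcal K},B_{\mathcal A},\mathcal C)\le\sum_{i\in\mathcal A}\log\frac{3e}2+\sum_{o\in\mathcal A}\log\Big(e\Big(1+\frac{1.21}{u_o}\Big)\Big),$$

*where $i$ runs over input ports and $o$ over output ports.*

*Proof.* Let $\mathcal U$ be the set of ports of weight above $t$. By (7) and the definition of a flow,

$$z(\mathcal G)\le F(\mathcal U\cup\mathcal G)-F(\mathcal U)\qquad\text{for all }\mathcal G\subseteq\mathcal A.\tag{10}$$

For $\mathcal G\subseteq\mathcal A$, let $\varphi_{\mathcal G}$ be the conditional density of $\tilde W_{\mathcal G}$ given $\tilde W_{\mathcal K}=W_{\mathcal K}$. Let $\Sigma_{\mathcal G|\mathcal K}$ be its covariance matrix.

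Call a vector indexed by $\mathcal A$ a *candidate* if its input entries are constellation points and each output entry is a point of $\Lambda-D_o$ with label $B_o$. Let $\Omega$ be the sum of $\varphi_{\mathcal A}$ over all candidates. Then $\varphi_{\mathcal A}/\Omega$ is a probability mass function that depends only on $(W_{\mathcal K},B_{\mathcal A},\mathcal C)$. Put $n=|\mathcal A|$. Entropy is at most cross-entropy, so

$$\begin{aligned}
H(W_{\mathcal A}\mid W_{\mathcal K},B_{\mathcal A},\mathcal C)&\le\mathbb E[-\log\varphi_{\mathcal A}(W_{\mathcal A})]+\mathbb E\log\Omega\\
&\le\log\big((\pi e)^n\det\Sigma_{\mathcal A|\mathcal K}\big)+\log\mathbb E\,\Omega.
\end{aligned}\tag{11}$$

The second line uses Jensen's inequality and the fact that the first expectation depends only on second moments.

To bound $\mathbb E\,\Omega$, condition on the transmitted points and their indices, the noises and the dithers. Group the candidates by the set $\mathcal G$ of entries in which they differ from $W_{\mathcal A}$.

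For an input $i\in\mathcal G$ there are $a_i-1$ other points. They are independent of the conditioning and have density at most $1/\pi$. The expected sum over these points is thus at most $(a_i-1)/\pi$ times the integral over entry $i$. We perform these integrations first.

For an output $o\in\mathcal G$, each other lattice point has the label $B_o$ with probability $1/b_o$, independently for different ports. Given any other entries of $\tilde W$, the entry $\tilde W_o$ has variance at least two. By Poisson summation, the sum of its conditional density over a translate of $\Lambda$ is at most

$$\frac16\Big(\sum_{k\in\mathbb Z}e^{-\pi^2k^2/3}\Big)^2<\frac{1.155}6 .$$

We sum out the outputs in $\mathcal G$ one at a time, and bound the remaining density $\varphi_{\mathcal A\setminus\mathcal G}$ by its maximum. This gives

$$\mathbb E\,\Omega\le\sum_{\mathcal G\subseteq\mathcal A}\frac1{\pi^{n-|\mathcal G|}\det\Sigma_{(\mathcal A\setminus\mathcal G)|\mathcal K}}\prod_{i\in\mathcal G}\frac{a_i-1}\pi\prod_{o\in\mathcal G}\frac{1.155}{6b_o}.$$

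By (9) and (10),

$$\frac{\det\Sigma_{\mathcal A|\mathcal K}}{\det\Sigma_{(\mathcal A\setminus\mathcal G)|\mathcal K}}\le\prod_{i\in\mathcal G}2^{-z_i-1}\prod_{o\in\mathcal G}2^{-z_o+1}.$$

Now $(a_i-1)2^{-z_i}\le1$ and $1.155\,\pi/3<1.21$. The right side of (11) is therefore at most

$$\log\Big(e^n\sum_{\mathcal G\subseteq\mathcal A}\prod_{i\in\mathcal G}\frac12\prod_{o\in\mathcal G}\frac{1.21}{u_o}\Big).$$

The sum factors over the ports, which gives the claim. ∎

### B. The achievable rate

Lemma 3 concerns single symbols, so the ambiguity within a layer is resolved without decoding any codeword. It remains to add up the losses.

**Theorem 2.** *For every Gaussian network (1) there are an ordering, a fixed schedule and a plain pdf, with finite constellations in the unit disc, such that*

$$\gamma_0\ge C-5.21\,(N+1).$$

*For any prescribed schedule $\lambda$, there are an ordering and such a pdf with $\gamma_0\ge C_\lambda-3.13\,(N+1)$, where $C_\lambda$ is given by (5) and (8).*

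*Proof.* Use the construction above with $\hat Y_l=B_l$, taking $B_l$ constant when relay $l$ transmits.

*Step 1: the equivocations.* Fix a state, and list its layers $\mathcal A_1,\mathcal A_2,\dots$ by increasing weight. Write $X^{(j)}$, $B^{(j)}$ and $W^{(j)}$ for the inputs, labels and port values of layer $j$. By (P) and the chain rule within each layer,

$$\sum_{l\in\mathcal T(m)}H(X_l\mid X_{[l+1;N]},B_{[l+1;N]},Y_d,\mathcal C)\le\sum_jH(X^{(j)}\mid X^{(<j)},B^{(\le j)},V_d,\mathcal C).$$

In the next display all entropies are also conditioned on $(V_d,\mathcal C)$. The inputs and labels are functions of $(W,\mathcal C)$, so

$$\begin{aligned}
\sum_jH(X^{(j)}\mid X^{(<j)},B^{(\le j)})&=H(X,B)-\sum_jH(B^{(j)}\mid X^{(<j)},B^{(<j)})\\
&\le H(W)-\sum_jH(B^{(j)}\mid W^{(<j)})\\
&=\sum_jH(W^{(j)}\mid W^{(<j)},B^{(j)}).
\end{aligned}$$

Lemma 3 bounds each term of the last sum. Average over the states, and fix a realization of $\mathcal C$ with distinct constellation points whose total equivocation is no larger than its mean. The quantities $\epsilon_l=H(X_l\mid X_{[l+1;N]},B_{[l+1;N]},Y_d,M)$ then satisfy

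$$\sum_{l=0}^N\epsilon_l\le\sum_m\lambda_m\Big[|\mathcal T(m)|\log\frac{3e}2+\sum_{o\in\mathcal L(m)}\log\Big(e\Big(1+\frac{1.21}{u_{m,o}}\Big)\Big)\Big].$$

*Step 2: the rate.* The sizes of the constellations and label sets give

$$\gamma_l\ge r_l-\epsilon_l,\qquad\rho_l\le k_l+\sum_{m:\,l\in\mathcal L(m)}\lambda_m\log u_{m,l}.$$

Since $u(1+1.21/u)<3.21$ for $u<2$, Lemmas 1 and 2 yield a plain pdf with

$$\gamma_0\ge C_\lambda-\varepsilon\kappa-\sum_m\lambda_m\Big[|\mathcal T(m)|\log\frac{3e}2+|\mathcal L(m)|\log(3.21e)\Big].\tag{12}$$

We have $\log(3e/2)<\log(3.21e)<3.126$. For small $\varepsilon$ this proves the second assertion.

*Step 3: comparison with capacity.* Take any distribution $p$ in (2), and let $\lambda$ be its distribution of states. Put $\tau_l=\Pr(M_l=T)$ and $P_{l,m}=\mathbb E[|X_l|^2\mid M=m]$.

For a cut $\mathcal S$ and a state $m$, let $\mathbf H=\mathbf H_{\mathcal E_m(\mathcal S)}$. Let $\mathbf K$ be the conditional second-moment matrix of the inputs in $\mathcal S\cap\mathcal T(m)$, and put $\mathbf K'=\mathbf I+4\mathbf K$. Since $\mathbf K\preceq\frac14\mathbf K'$ and $\mathbf K'^{-1}\preceq\mathbf I$,

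$$\det(\mathbf I+\mathbf H\mathbf K\mathbf H^*)\le\det\mathbf K'\,\det\big(\mathbf K'^{-1}+\tfrac14\mathbf H^*\mathbf H\big)\le\det\mathbf K'\cdot2^{F_m(\mathcal E_m(\mathcal S))}.$$

The cut value in (2) is at most $H(M)+I(X_{\mathcal S};Y_{\mathcal S^c}\mid X_{\mathcal S^c},M)$. Apply the Gaussian maximum-entropy bound, and Hadamard's inequality to $\mathbf K'$. The minimum over cuts is then at most

$$C_\lambda+\sum_{l=0}^N\Big[h(\tau_l)+\sum_{m:\,m_l=T}\lambda_m\log(1+4P_{l,m})\Big],$$

where $h$ is the binary entropy function. The tangent bound $\ln(1+4P)\le\ln8+(4P-7)/8$ and the power constraint bound the inner sum by $\tau_l\log(8e^{-7/8})+\frac12\log e$.

Together with (12), each node contributes to the gap at most

$$\begin{aligned}
&h(\tau_l)+\tau_l\log(12e^{1/8})+(1-\tau_l)\log(3.21e)+\tfrac12\log e\\
&\qquad\le\log\big(12e^{5/8}+3.21e^{3/2}\big)<5.202.
\end{aligned}$$

Here we used $h(\tau)+\tau\log x+(1-\tau)\log y\le\log(x+y)$. Choosing $p$ close to the supremum and $\varepsilon$ small completes the proof. ∎

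In this construction the inputs and labels take finitely many values. A fine finite quantization of $Y_d$ changes the $\gamma_l$ arbitrarily little, and Lemma 1 absorbs the change. Hence the discrete coding theorem of [2] applies.

The proof also shows that links directed against the ordering are not needed.

**Corollary 1 (to Theorem 2).** *Take the ordering constructed for Theorem 2, and change the gains $h_{l'l}$ with $l'<l$ arbitrarily. In the modified network, the same ordering and schedule still admit a plain pdf with $\gamma_0\ge C-5.21(N+1)$, where $C$ is the capacity of the original network. In particular, deleting these links leaves an acyclic network and costs at most $5.21(N+1)$ bits.*

*Proof.* Keep $z$ and $\theta$. Lemma 3 and Steps 1 and 2 need only the signs of $z$, its value, property (P) and inequality (10). In (10), the columns of $\mathbf H_{\mathcal U\cup\mathcal G}$ are inputs of weight at least $t$. Its rows are outputs of weight at most $t$ and the destination. By (P), only gains $h_{l'l}$ with $l'>l$ occur. Thus (10), and with it (12), remains valid. ∎

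## VI. Gaussian inputs in a network with eight relays

The constant-gap results of [4], [5], [7] use Gaussian inputs. With one successive decoding order, this choice fails.

Consider relays $(i,j)$ in two branches $i\in\{1,2\}$ and four positions $j\in[1;4]$, and let $g>2$. The six links

$$s\to(i,1),\qquad(i,2)\to(i,3),\qquad(i,4)\to d$$

are *strong* and have gain $G$. The links $(i,1)\to(i,2)$ have gain $g^{3/2}$. When listening, the relays in position four receive

$$Y_{1,4}=g^2(X_{1,3}+X_{2,3})+Z_{1,4},\qquad Y_{2,4}=g(X_{1,3}-X_{2,3})+Z_{2,4}.\tag{13}$$

All other gains are zero. Each branch can carry about $3\log g$ bits, and (13) can carry about $6\log g$ bits in total. To use both fully, the two transmitters in (13) must work at nearly equal rates.

**Theorem 3.** *For every $g>2$ and all sufficiently large $G$, this network has*

$$R_{\mathrm{CF}}\ge6\log g-39.$$

*If $X_{1,3}$ and $X_{2,3}$ are circularly symmetric Gaussian given the state, then every pdf (3) that satisfies (4) and the power constraints has*

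$$\gamma_0\le5.5\log g+6.$$

*This holds for all orderings, schedules, state-dependent powers, quantizers and other inputs, also with a time-sharing variable.*

*Proof.* For the lower bound put $\delta=1/\log g$. For a fraction $1-\delta$ of the time, exactly the relays in positions one and three transmit. For each strong link, its transmitter is the only transmitting node for a fraction $\delta/6$ of the time.

If a strong link leaves a cut, that cut has value at least $\frac\delta6\log(1+G^2/4)$. This exceeds $6\log g$ for large $G$.

Every other cut contains both relays $(i,1)$ and neither relay $(i,4)$. If it omits $(i,3)$, it also omits $(i,2)$. In the main state, its value (8) is therefore at least

- $6\log g-2$ if it contains both relays $(i,3)$;
- $7\log g-4$ if it contains exactly one of them;
- $6\log g-4$ if it contains neither.

Thus $C_\lambda\ge(1-\delta)(6\log g-4)\ge6\log g-10$. The second assertion of Theorem 2 gives the lower bound.

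For the upper bound, include any time-sharing variable in $M$. Given $M$, the inputs, outputs and quantizations of different hops are independent. Hence $\eta_{i,2}=\eta_{i,3}=0$. Of $\eta_{1,1}$ and $\eta_{2,1}$, one is zero and the other is $I(\hat Y_{1,1};\hat Y_{2,1}\mid M)$. By (4),

$$\begin{aligned}
\gamma_0&\le I(Y_{1,1},Y_{2,1};\hat Y_{1,1},\hat Y_{2,1}\mid M)\\
&=\rho_{1,1}+\rho_{2,1}-I(\hat Y_{1,1};\hat Y_{2,1}\mid M)\le\gamma_{1,1}+\gamma_{2,1}.
\end{aligned}$$

Along each branch, data processing and (4) give

$$\gamma_{i,1}\le\rho_{i,2}\le\gamma_{i,2}\le\rho_{i,3}\le\gamma_{i,3}.$$

Also $\gamma_{i,1}\le c:=\log(1+g^3)$.

Suppose that $(2,3)$ is decoded before $(1,3)$. The other case is symmetric. Then

$$\gamma_0\le\min(c,\gamma_{1,3})+\gamma_{2,3}\le\tfrac12\big(c+\gamma_{1,3}+2\gamma_{2,3}\big).\tag{14}$$

In a given state, let $P_1$ and $P_2$ be the powers of $X_{1,3}$ and $X_{2,3}$, and put

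$$x=1+(g^4+g^2)P_1,\qquad\Delta=x+(g^4+g^2)P_2+4g^6P_1P_2.$$

Even if both outputs in (13) are available without quantization, this state contributes at most $\log x$ to $\gamma_{1,3}$ and at most $\log(\Delta/x)$ to $\gamma_{2,3}$. We have $\Delta\le(1+P_2)(2g^4+5g^2x)$ and $1\le x\le2g^4(1+P_1)$. Therefore

$$\frac{\Delta^2}x\le(1+P_2)^2\Big(\frac{2g^4}{\sqrt x}+5g^2\sqrt x\Big)^2\le83\,g^8(1+P_1)(1+P_2)^2 .$$

Averaging the logarithm over the states and using the power constraints gives

$$\gamma_{1,3}+2\gamma_{2,3}\le8\log g+\log83+3.$$

Since $c\le3\log g+1$, the claim follows from (14). ∎

## VII. Summary and outlook

We have shown that the successive compress-and-forward protocol of Rost and Fettweis comes within $5.21(N+1)$ bits of the capacity of every single-antenna Gaussian half-duplex network with known gains and independent noises. With time sharing, it achieves the fixed-schedule capacity of linear deterministic networks. One ordering serves all states, and for a given schedule it comes from a convex program. The choice of inputs is essential, since Gaussian inputs can lose an unbounded number of bits.

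We have not optimized the constant. We also make no claim about the cost of finding the schedule or of computing the symbol likelihoods at the destination. It remains open whether explicit constellations and quantizers give a gap that is linear in $N$.
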